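\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\Sp{\mathbb{S}}
\def\E{\mathbb{E}}
\def\cL{\mathcal{L}}
\def\cZ{\mathcal{Z}}
\def\sD{\mathsf{D}}
\def\fr{\mathfrak{r}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dv}{div}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Optimal entropy contraction by steady flows:\\ Langevin sampling without a warm start}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A steady flow $v$ with $\nabla\cdot(\pi v)=0$ can be added to the Langevin dynamics without changing the target $\pi\propto e^{-U}$. Feng, Li, Liu and Xu showed that such flows give arbitrarily fast entropy decay from a warm start, and asked whether they improve the log-Sobolev constant for general data. We determine the best possible improvement. Let $U$ be asymptotically homogeneous of degree in $(1,2]$ on $\R^d$, $d\ge2$, and let $\Lambda=\limsup|\nabla U|^2/U$. Among flows with $\limsup|\nabla\cdot v|/U\le\gamma$, the optimal contraction factor of the relative entropy is exactly $e^{-(\Lambda+\gamma)t}$, at every time $t$. In particular, the optimal rate for Lipschitz flows is $\Lambda$, and relaxation enhancement does not imply enhancement in entropy. We also find the least speed that removes this ceiling. Linear growth is the threshold for arbitrarily fast entropy decay. Flows bounded by $\sigma(|x|)$ can mix in arbitrarily short time from every starting point if and only if $\int^\infty dr/\sigma<\infty$. For $d\ge3$ one fixed flow suffices.
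\end{abstract}

\section{Introduction}

Let $\pi\propto e^{-U}$ be a probability density on $\R^d$, $d\ge2$. The overdamped Langevin diffusion is the basic continuous-time method for sampling from $\pi$. A classical way to speed it up is to add a steady drift that leaves $\pi$ invariant:
\begin{equation}\label{eq:sde}
dX_t=v(X_t)\,dt-\nabla U(X_t)\,dt+\sqrt2\,dW_t,\qquad \nabla\cdot(\pi v)=0 .
\end{equation}
Let $H(t)$ be the relative entropy of the law of $X_t$ with respect to $\pi$. We study the \textbf{entropy contraction coefficient}
\begin{equation}\label{eq:eta}
\eta_v(t)=\sup\big\{H(t)/H(0):\ 0<H(0)<\infty\big\}.
\end{equation}
A log-Sobolev inequality (LSI) with constant $\lambda$ gives $\eta_v(t)\le e^{-2\lambda t}$ for every $v$. The constant $\lambda$ is very small for multimodal targets, and it vanishes when the tails are heavier than Gaussian. The drift does not appear in the entropy dissipation. To say that it improves the LSI constant can therefore only mean that it makes $\eta_v(t)$ smaller at positive times.

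The corresponding question in $L^2$ is well understood. On a compact manifold, Constantin, Kiselev, Ryzhik and Zlato\v s \cite{CKRZ} proved that $Av$ produces arbitrarily fast decay as $A\to\infty$ exactly when $v\cdot\nabla$ has no nonconstant $H^1$ eigenfunction. Such flows are called \textbf{relaxation enhancing}. The limiting spectral gap was found in \cite{FHPS}, a resolvent approach was given in \cite{Wei}, and periodic flows on unbounded domains were treated in \cite{Zlatos}. Time-dependent flows were applied to sampling on the torus in \cite{CFIN,GHT}, and \cite{CFIN} asks what becomes of the mixing time on $\R^d$. For a planar Gaussian target, steady flows with arbitrarily large spectral gap were built in \cite{DFY}.

Less is known about entropy on the full space. For a Gaussian with precision matrix $S$, the best linear drift raises the entropy rate from $2\lambda_{\min}(S)$ to $2\operatorname{tr}S/d$ \cite{HHS,LNP,AE}. Guillin and Monmarch\'e \cite{GM} reach $2\lambda_{\max}(S)$ by changing the noise as well. Accelerated entropy decay has recently been proved for the underdamped dynamics with convex potentials \cite{Lu,LiLu}. Uniform ergodicity for heavy tails can be obtained with state-dependent noise \cite{MX}.

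The closest work, and our starting point, is that of Feng, Li, Liu and Xu \cite{FLLX}. They construct sequences of finite energy flows on $\R^2$ with arbitrarily fast entropy decay for \textbf{warm-start} data, whose density relative to $\pi$ is bounded above and below. They leave open whether a flow can enhance the LSI constant without this restriction \cite[Remark 2.1]{FLLX}.

The answer is decided at infinity. A law concentrated near a remote point $x$ has entropy about $U(x)$, so the entropy can fall quickly only if $U(X_t)$ does. The constraint in \eqref{eq:sde} reads $v\cdot\nabla U=\nabla\cdot v$, so a flow lowers $U$ only where it compresses Lebesgue measure. This leads to the two numbers
\begin{equation}\label{eq:Lambda}
\Lambda=\limsup_{|x|\to\infty}\frac{|\nabla U|^2}{U},\qquad
\gamma(v)=\limsup_{|x|\to\infty}\frac{|\nabla\cdot v|}{U}.
\end{equation}
It is not hard to see that $\Lambda+\gamma(v)$ bounds the decay rate. It is less clear that the bound can be approached, because every flow carries as much mass up through a level set of $U$ as it carries down. Our main findings are the following.

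\begin{enumerate}
\item \textbf{The optimal contraction (Theorem \ref{thm:exact}).} Let $U$ be asymptotically homogeneous of degree in $(1,2]$, with any number of wells. For all $\gamma\ge0$ and all $t>0$,
\[
\inf\{\eta_v(t):\ \gamma(v)\le\gamma\}=e^{-(\Lambda+\gamma)t}.
\]
The infimum over globally Lipschitz flows is $e^{-\Lambda t}$. For a Gaussian, $\Lambda=2\lambda_{\max}(S)$. For the standard Gaussian, no Lipschitz flow changes $\eta_v(t)$ at all, even if it is relaxation enhancing.

\item \textbf{Entropy enhancing flows (Corollary \ref{cor:crit}, Theorem \ref{thm:linear}).} We characterize the flows for which $\eta_{Av}(t)\to0$ as $A\to\infty$ for every $t>0$. None of them satisfies $|v|=o(|x|)$. For $d\ge3$ and Gaussian-type tails there is one with $|v|\le1+|x|$, and hence of finite energy. For tails of type $e^{-|x|^\alpha}$ with $0<\alpha<2$, where no LSI holds, any superlinear growth suffices.

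\item \textbf{Mixing from every starting point (Theorem \ref{thm:osgood}).} Flows with $|v|\le\sigma(|x|)$ can, at large amplitude, make $\sup_{x,y}|p_t(x,y)/\pi(y)-1|$ arbitrarily small if and only if $\int^\infty dr/\sigma(r)<\infty$. Here $p_t$ is the transition density, and polynomial tails are allowed.
\end{enumerate}

In the plane, the constructions in the last two items give sequences of flows, as in \cite{FLLX}. All results concern the continuous-time dynamics. The amplitudes needed on compact sets come from compactness arguments, and we make no claim about the cost of discretization.

The paper is organized as follows. Section \ref{sec:setup} fixes the setting and builds the cells from which our flows are assembled. Section \ref{sec:descent} reduces entropy contraction to $L^2$ decay and the descent of $U$. Section \ref{sec:exact} proves the formula for the optimal contraction. Section \ref{sec:speed} constructs flows of minimal speed.

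\section{Setup and preliminaries}\label{sec:setup}

Throughout, $U$ is smooth, and we add a constant so that $U\ge1$. We write $r=|x|$ and $\omega=x/r\in\Sp=\Sp^{d-1}$. The norm of $L^p(\pi)$ is $\|\cdot\|_p$, with $\|\cdot\|=\|\cdot\|_2$, and $\Pi f=\int f\,d\pi$. The following assumption is always in force.

\begin{assumption}\label{ass:growth}
The Hessian of $U$ is bounded, and there are $\alpha\in[0,2]$ and $c,C>0$ such that, for large $|x|$,
\[
|\nabla U|\le C|x|^{\alpha-1},\qquad x\cdot\nabla U\ge d+c|x|^\alpha .
\]
\end{assumption}

The case $\alpha=0$ includes the Student distributions. If $\alpha>0$, then $U\asymp1+r^\alpha$ and $|\nabla U|^2\le CU$, and $\int e^{aU}d\pi<\infty$ for every $a<1$. If $\alpha>1$, then $\frac12|\nabla U|^2-\Delta U\to\infty$. This is the confining condition of \cite{FLLX}, and it makes the embedding $H^1(\pi)\subset L^2(\pi)$ compact.

\subsection{Flows and entropy dissipation}

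A \emph{flow} is a smooth vector field $v$ with $\nabla\cdot(\pi v)=0$ and $\int|v|(1+r)^{-1}d\pi<\infty$. The second condition holds whenever the energy $\|v\|^2$ is finite. Put
\[
\cL_v=\Delta-\nabla U\cdot\nabla+v\cdot\nabla,\qquad P^v_tf(x)=\E_xf(X_t).
\]
A \emph{density} is a function $q\ge0$ with $\Pi q=1$. Its entropy and Fisher information are
\[
\Ent(q)=\int\Phi(q)\,d\pi,\quad \Phi(a)=a\log a-a+1,\qquad I(q)=\int\frac{|\nabla q|^2}{q}\,d\pi .
\]
We shall use the variational formula
\begin{equation}\label{eq:gibbs}
\log\int e^{\phi}d\pi=\sup_q\Big(\int\phi\,q\,d\pi-\Ent(q)\Big).
\end{equation}

\begin{lemma}\label{lem:basic}
For every flow, \eqref{eq:sde} does not explode, $\pi$ is invariant, and $P_t^{-v}$ is the adjoint of $P_t^v$ in $L^2(\pi)$. If $f$ belongs to the domain of $\cL_v$ in $L^2(\pi)$, $\lambda\in\R$ and $g=(\cL_v-i\lambda)f$, then $f\in H^2_{loc}$ and
\begin{equation}\label{eq:energy}
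\|\nabla f\|^2\le\|f\|\,\|g\|,\qquad \big\|\cL_v|f|^2\big\|_1\le4\|f\|\,\|g\| .
\end{equation}
Densities evolve by $q(t)=P_t^{-v}q(0)$, and $H(t)=\Ent(q(t))$ is nonincreasing. If $q(0)$ is bounded, then $H(t)+\int_0^tI(q(s))\,ds\le H(0)$.
\end{lemma}

\begin{proof}
The semigroups for $\pm v$ killed outside a ball are sub-Markovian and mutually adjoint, and their resolvents satisfy the energy identity. They increase to the semigroups of the minimal processes. This gives duality and, by lower semicontinuity, $\|\nabla f\|^2\le-\operatorname{Re}\langle\cL_vf,f\rangle$. Together with $\cL_v|f|^2=2|\nabla f|^2+2\operatorname{Re}(\bar fg)$, this yields \eqref{eq:energy}.

Let $\zeta$ be a standard cutoff at radius $R$, so that $\int(|\nabla\zeta|^2+|v\cdot\nabla\zeta|)\,d\pi\to0$ as $R\to\infty$. The function $u=1-(1-\cL_v)^{-1}1$ takes values in $[0,1]$ and solves $\cL_vu=u$. Testing with $\zeta^2u$ gives $\|\zeta u\|^2\le\int(|\nabla\zeta|^2+|v\cdot\nabla\zeta|)\,d\pi$. Thus $u=0$, so there is no explosion, and invariance follows by duality.

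If $q(0)$ is in the domain and is bounded above and away from zero, we integrate $\cL_{-v}\Phi(q)=\partial_t\Phi(q)+|\nabla q|^2/q$ against $\zeta$ and obtain $H'=-I$. Bounded data follow by approximation and the lower semicontinuity of $I$. Monotonicity of $H$ is Jensen's inequality.
\end{proof}

\begin{definition}
A flow $v$ is \emph{relaxation enhancing}, \emph{entropy enhancing}, or \emph{uniformly enhancing} if, respectively,
\[
\|P_t^{Av}-\Pi\|_{2\to2},\qquad \eta_{Av}(t),\qquad \|P_t^{Av}-\Pi\|_{1\to\infty}=\sup_{x,y}\Big|\frac{p^{Av}_t(x,y)}{\pi(y)}-1\Big|
\]
tends to zero as $A\to\infty$, for every $t>0$. A sequence $v_n$ has one of these properties \emph{asymptotically} if $\lim_n\limsup_{A\to\infty}$ of the corresponding quantity is zero for every $t>0$.
\end{definition}

As in \cite{FLLX}, we use the two numbers
\[
\Psi(v)=\inf\|(\cL_v-i\lambda)f\|,\qquad
\fr(v)=\inf\{\|\nabla f\|^2:\ v\cdot\nabla f=i\lambda f\}.
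\]
Both infima are over $\lambda\in\R$ and $f$ with $\Pi f=0$ and $\|f\|=1$. In the first, $f$ is in the domain of $\cL_v$. In the second, $f\in H^1(\pi)$ and $\inf\emptyset=\infty$. Wei's theorem for m-accretive operators \cite{Wei}, applied on the mean-zero subspace, gives
\begin{equation}\label{eq:wei}
\|P_t^{\pm v}-\Pi\|_{2\to2}\le5e^{-\Psi(v)t}.
\end{equation}
The next lemma is the usual compactness step \cite{FHPS,Wei,FLLX}, with a background flow added.

\begin{lemma}\label{lem:limit}
Let $v_0,v$ be flows, $A_k\to\infty$ and $\lambda_k\in\R$. If $f_k$ and $(\cL_{v_0+A_kv}-i\lambda_k)f_k$ are bounded in $L^2(\pi)$, then a subsequence of $f_k$ converges weakly in $H^1(\pi)$ to a solution of $v\cdot\nabla f=i\mu f$ with $\mu\in\R$. If $\alpha>1$, then $\liminf_{A\to\infty}\Psi(v_0+Av)\ge\fr(v)$.
\end{lemma}

\begin{proof}
A weak limit $f$ exists by \eqref{eq:energy}, and we may assume $f\ne0$. For $\phi\in C_c^\infty$, dividing the equation by $A_k$ gives $\int(v\cdot\nabla f_k-i\lambda_kA_k^{-1}f_k)\phi\,d\pi\to0$. One choice of $\phi$ with $\int f\phi\,d\pi\ne0$ shows that $\lambda_k/A_k$ converges. The equation for $f$ follows. If $\alpha>1$, the convergence is strong in $L^2(\pi)$, and \eqref{eq:energy} gives the last claim.
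\end{proof}

\subsection{Cellular flows}

Let $Q=(0,1)^d$ and write $y=(y_1,y')$. We use Anosov's theorem \cite{Anosov}: every compact connected manifold of dimension at least three carries a $C^\infty$ flow that preserves a given smooth volume and is ergodic for it.

\begin{lemma}\label{lem:w}
There is $w\in C^\infty(\R^d;\R^d)$ with $\nabla\cdot w=0$, vanishing outside $Q$, with the following properties.
\begin{enumerate}[(i)]
\item $m(y_1):=\int w_1(y_1,y')^2dy'>0$ for all $y_1\in(0,1)$.
\item Let $a$ be smooth and nowhere zero on $\bar Q$, and let $f\in H^1(Q)$ solve $a\,w\cdot\nabla f=i\mu f$ with $\mu\in\R$. Then $f-c\in H_0^1(Q)$ for some constant $c$. If $d\ge3$, then $f=c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $d\ge3$, and let $Y$ generate an ergodic volume preserving flow on $\Sp^d$. Put $k(s)=e^{1/(1-s)}-e^{1/s}$. Define $G:\R^d\to\Sp^d$ on $Q$ as the inverse stereographic projection of $\xi=(k(y_1),\dots,k(y_d))$, and let $G$ equal the north pole elsewhere. We have $|k^{(j)}|\le C_j(1+|k|)\log^{2j}(2+|k|)$. In the chart $\xi/|\xi|^2$, the derivatives of $G$ of order $j$ are therefore $O(|\xi|^{-1}\log^{2j}|\xi|)$ near $\partial Q$. Hence $G$ is smooth.

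Define $w$ by $\iota_w\,dy=G^*(\iota_Y\mathrm{vol})$. This form is closed and vanishes outside $Q$. If $u$ is bounded and $\nabla\cdot(uw)=0$ in $Q$, then $u\circ G^{-1}$ is annihilated by $Y$ in the sense of distributions, first off the pole and then, by a cutoff, on $\Sp^d$. By ergodicity $u$ is constant. If $m(s)=0$, this would apply to $u=1_{\{y_1<s\}}$, which proves (i). Applied to $\arctan\operatorname{Re}f$ and $\arctan\operatorname{Im}f$, it proves (ii) for $\mu=0$.

For $d=2$ take $w=\nabla^\perp\psi$, where $\psi=\exp(-\sum_i1/(y_i(1-y_i)))$ in $Q$. Then (i) is clear. The level curves of $\psi$ are closed and connected, so for $\mu=0$ we have $f=F(\psi)$ a.e. On almost every horizontal or vertical segment across $Q$, $f$ is absolutely continuous, and its end values equal the essential limit of $F$ at $0$. So the trace of $f$ is constant.

If $\mu\ne0$, then $|f|\le C\operatorname{dist}(y,\partial Q)|\nabla f|$, which forces $f\in H_0^1(Q)$. For $d\ge3$ the first integral $|f|$ is also constant, so $f=0$.
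\end{proof}

A \emph{cell} of a flow $v$ is a set $\Xi(Q)$ on which $v=\Xi_*(aw)$, where $\Xi$ is a diffeomorphism of $\bar Q$ onto its image and $a$ is as above. It has \emph{width at most $h$} if $\|\phi\|\le h\|\nabla\phi\|$ for all $\phi\in H_0^1(\Xi(Q))$. We call $v$ \emph{$h$-cellular} in an open set $\Omega$ if $\Omega$ contains countably many disjoint cells of width at most $h$ that cover it up to a null set.

Every open set $\Omega$ carries such a flow. Decompose $\Omega$ into dyadic cubes $x_i+l_iQ$, $i\ge1$, with $l_i\le h$, on which $U$ oscillates by at most $1$. Set
\begin{equation}\label{eq:filler}
v_{\Omega,h}=\sum_ia_i\,e^{U(x)}\,w\Big(\frac{x-x_i}{l_i}\Big),
\end{equation}
with $a_i>0$ so small that the $i$th term has $C^i$ norm at most $2^{-i}$. This flow is smooth, vanishes outside $\Omega$, and has $C^1$ norm at most $1$. The following lemma extends the argument for planar cells in \cite[Section 4]{FLLX}.

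\begin{lemma}\label{lem:cells}
Let $v$ be $h$-cellular in a connected open set $\Omega$, and let $f\in H^1(\Omega,\pi)$ solve $v\cdot\nabla f=i\mu f$. There is a constant $c$ with $f-c\in H^1_0(\Omega,\pi)$ and $\|f-c\|_{L^2(\Omega,\pi)}\le h\|\nabla f\|_{L^2(\Omega,\pi)}$. If $d\ge3$, then $f=c$. In particular, if $\Omega=\R^d$, then $\fr(v)\ge h^{-2}$, and $\fr(v)=\infty$ for $d\ge3$.
\end{lemma}

\begin{proof}
Let $c_i$ be the constant given by Lemma \ref{lem:w} on the $i$th cell $\mathcal C_i$. The series $\tilde f=\sum_i(f-c_i)1_{\mathcal C_i}$ converges in $H_0^1(\Omega,\pi)$, and $\|\tilde f\|\le h\|\nabla\tilde f\|$. Since $\nabla\tilde f=\nabla f$ a.e.\ in $\Omega$, the difference $f-\tilde f$ is constant. For $d\ge3$ we have $\tilde f=0$.
\end{proof}

\begin{remark}\label{rem:RE}
For $d\ge3$ and $\alpha>1$, the flow $v_{\R^d,1}$ is bounded, Lipschitz and relaxation enhancing, by Lemmas \ref{lem:limit} and \ref{lem:cells} and \eqref{eq:wei}. The obstruction to finite energy noted in \cite{FLLX} comes from the stream function and is special to the plane.
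\end{remark}

\section{Entropy contraction and descent of the potential}\label{sec:descent}

In this section $\alpha>0$.

\subsection{A lower bound}

\begin{proposition}\label{prop:lower}
Every flow satisfies $\eta_v(t)\ge e^{-(\Lambda+\gamma(v))t}$ for all $t>0$.
\end{proposition}

\begin{proof}
Let $\beta>\Lambda+\gamma(v)$. Since $\cL_vU=\Delta U-|\nabla U|^2+\nabla\cdot v$, for a large constant $c$ the function $V=U+c$ satisfies
\[
\cL_v\frac1V=\Big(-\frac{\cL_vU}{V}+\frac{2|\nabla U|^2}{V^2}\Big)\frac1V\le\frac\beta V\qquad\text{on }\R^d .
\]
By It\^o's formula and Jensen's inequality, $P^v_tV\ge1/P^v_t(1/V)\ge e^{-\beta t}V$. Let $X_0$ be uniform on a unit ball centered at $x_0$. Then $H(0)=\E U(X_0)+O(1)$. By \eqref{eq:gibbs}, for $0<a<1$,
\[
H(t)\ge a\,\E U(X_t)-\log\int e^{aU}d\pi\ge ae^{-\beta t}\,\E U(X_0)-O(1).
\]
Let $|x_0|\to\infty$, then $a\uparrow1$ and $\beta\downarrow\Lambda+\gamma(v)$.
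\end{proof}

\subsection{Removing the warm start}

Hyperboundedness and $L^2$ decay are known to imply entropy decay \cite{Wang}. We need a version of this principle that loses nothing in the contraction factor.

\begin{lemma}\label{lem:tight}
For all $\theta,D\ge0$ and $\eps>0$ there is $\delta>0$ with the following property. Let $T$ be a Markov operator preserving $\pi$ such that $\|T-\Pi\|_{2\to2}\le\delta$ and
\begin{equation}\label{eq:defect}
\Ent(T\nu)\le\theta\log\|\nu\|_\infty+D\qquad\text{for all bounded densities }\nu .
\end{equation}
Then $\Ent(Tq)\le(\theta+\eps)\Ent(q)$ for every density $q$.
\end{lemma}

\begin{proof}
Let $H=\Ent(q)<\infty$, and let $K\ge2$ be an integer. Put $q_*=q1_{\{q<e^K\}}$. For $k\ge K$ put $q_k=q1_{\{e^k\le q<e^{k+1}\}}$ and $m_k=\Pi q_k$, and let $m=\sum m_k\le1$. Then
\begin{equation}\label{eq:levels}
\sum_k(k-1)m_k\le H,\qquad \|q_*-1\|^2\le C_KH .
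\end{equation}
For $a,b\ge0$ we have $\Phi(a+b)\le(a-1)^2+b\log(a+b)$ and $b\log(a+b)\le b\log(1+b)+\frac{b}{1+b}|a-1|$. Hence
\[
\Phi(a+b)\le2(a-1)^2+2b+b\log_+b .
\]
We apply this with $a=Tq_*$ and $b=\sum b_k$, where $b_k=Tq_k$. First, $\|a-1\|^2\le m^2+\delta^2C_KH$. Next, $b\log_+b$ is convex and $\sum_{k\ge K}k^{-2}\le1$, so
\[
b\log_+b\le\sum_kb_k\log_+(k^2b_k)\le\sum_k\big(b_k\log_+b_k+2b_k\log k\big).
\]
Fix $k$ with $m_k>0$, and put $L=\log(1/m_k)$ and $\rho=b_k/m_k$. The densities $q_k/m_k$ and $\rho$ are bounded by $e^{k+1+L}$. By convexity of $s\mapsto(s-L)_+$,
\[
\log_+b_k=(\log\rho-L)_+\le\frac{k+1}{k+1+L}\log_+\rho .
\]
By \eqref{eq:defect}, $\int\rho\log_+\rho\,d\pi\le\theta(k+1+L)+D+1$. Thus $\int b_k\log_+b_k\,d\pi\le m_k(\theta(k+1)+D+1)$. Altogether,
\[
\Ent(Tq)\le2\delta^2C_KH+\sum_{k\ge K}m_k\big(\theta(k+1)+D+5+2\log k\big).
\]
Choose $K$ so that the bracket is at most $(\theta+\eps/2)(k-1)$ for $k\ge K$. Then choose $\delta$ small and use \eqref{eq:levels}.
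\end{proof}

\begin{proposition}\label{prop:upper}
For all $t,\tau,\theta,M,\eps>0$ there is $\delta>0$ such that every flow with
\begin{equation}\label{eq:expmoment}
\int\exp\Big(\frac1{\theta\tau}\int_t^{t+\tau}P_s^vU\,ds\Big)d\pi\le M
\end{equation}
and $\|P^v_\tau-\Pi\|_{2\to2}\le\delta$ satisfies $\eta_v(t+\tau)\le\theta+\eps$.
\end{proposition}

\begin{proof}
The Euclidean LSI states that $\int\rho\log\rho\,dx\le\kappa\int|\nabla\rho|^2/\rho\,dx+C_\kappa$ for every $\kappa>0$ and every Lebesgue probability density $\rho$. We apply it to $\rho=q\pi$ and use $|\nabla U|^2\le CU$ to get
\[
\Ent(q)\le(1+C\kappa)\int Uq\,d\pi+2\kappa I(q)+C_\kappa .
\]
Take $q=P_s^{-v}\nu$ with $\nu$ a bounded density, and average over $s\in[t,t+\tau]$. Lemma \ref{lem:basic}, \eqref{eq:gibbs} and \eqref{eq:expmoment} give
\[
\Ent(P_{t+\tau}^{-v}\nu)\le(1+C\kappa)\,\theta\,\big(\Ent(\nu)+\log M\big)+\frac{2\kappa}\tau\Ent(\nu)+C_\kappa .
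\]
We have $\Ent(\nu)\le\log\|\nu\|_\infty$. For small $\kappa$ this is \eqref{eq:defect} with $\theta+\eps/2$ in place of $\theta$, and with $D$ independent of $v$. Lemma \ref{lem:tight} concludes the proof.
\end{proof}

This identifies what must be added to the criterion of \cite{CKRZ} in order to pass from $L^2$ to entropy.

\begin{corollary}\label{cor:crit}
A flow $v$ is entropy enhancing if and only if it is relaxation enhancing and
\[
\limsup_{A\to\infty}\int\exp\big(\theta^{-1}P_t^{Av}U\big)\,d\pi<\infty\qquad\text{for all }t,\theta>0 .
\]
\end{corollary}

\begin{proof}
By Jensen's inequality the integral is nonincreasing in $t$ and bounds the one in \eqref{eq:expmoment}. So the conditions are sufficient. Conversely, linearizing at $q=1$ gives $\|P_t^{Av}-\Pi\|_{2\to2}^2\le\eta_{Av}(t)$. By \eqref{eq:gibbs}, every density satisfies $\int(P_t^{Av}U)\,q\,d\pi\le2\eta_{Av}(t)\Ent(q)+2\log\int e^{U/2}d\pi$. Once $2\eta_{Av}(t)\le\theta$, a second use of \eqref{eq:gibbs} bounds the integral.
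\end{proof}

\section{The optimal contraction}\label{sec:exact}

\begin{assumption}\label{ass:hom}
We have $1<\alpha\le2$ and $\nabla U=\nabla U_\infty+o(r^{\alpha-1})$ as $r\to\infty$, where $U_\infty$ is smooth and positive on $\R^d\setminus\{0\}$ and homogeneous of degree $\alpha$.
\end{assumption}

Then $\Lambda=0$ if $\alpha<2$, and $\Lambda=\max_\Sp|\nabla U_\infty|^2/U_\infty$ if $\alpha=2$. Examples include finite Gaussian mixtures with a common precision matrix $S$, and logistic regression posteriors with a Gaussian prior of precision $S$. In both cases $\Lambda=2\lambda_{\max}(S)$.

\begin{theorem}\label{thm:exact}
Let $d\ge2$ and suppose Assumption \ref{ass:hom} holds. For all $\gamma\ge0$ and $t>0$,
\[
\inf\{\eta_v(t):\ \gamma(v)\le\gamma\}=e^{-(\Lambda+\gamma)t}.
\]
The infimum may be restricted to flows of polynomial growth, which have finite energy. If $\gamma=0$, it may be restricted to globally Lipschitz flows.
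\end{theorem}

Since $\eta_v$ is nonincreasing and submultiplicative, the theorem at one small time gives a bound for all times. In this sense $(\Lambda+\gamma)/2$ is the best log-Sobolev constant that flows can produce.

\begin{corollary}
Under Assumption \ref{ass:hom}, for every $0<\beta<\Lambda+\gamma$ and $\eps>0$ there is a finite energy flow with $\gamma(v)\le\gamma$ such that
\[
H(t)\le(1+\eps)\,e^{-\beta t}H(0)\qquad\text{for all }t\ge0\text{ and all initial data}.
\]
For $\beta>\Lambda+\gamma$ there is no such flow, whatever the prefactor.
\end{corollary}

\begin{remark}
For the standard Gaussian, Proposition \ref{prop:lower} and the Gaussian LSI give $\eta_{Av}(t)=e^{-2t}$ for every Lipschitz flow and all $A,t$. This includes the relaxation enhancing flow of Remark \ref{rem:RE}.
\end{remark}

The lower bound in Theorem \ref{thm:exact} is Proposition \ref{prop:lower}. For the upper bound we first show that only the behavior at infinity matters, and then construct a flow there.

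\subsection{Stirring a large ball}

\begin{proposition}\label{prop:ball}
Let $\alpha>1$, let $v_0$ be a flow, and let $\beta,\kappa>0$. Suppose that a smooth function $V$ satisfies
\begin{equation}\label{eq:lyap}
U\le V\le(1+\kappa)U,\qquad \cL_{v_0}V\le-\beta V\qquad\text{for large }|x| .
\end{equation}
For all $t,\tau,\eps>0$ there is a compactly supported flow $v_1$ with $\eta_{v_0+v_1}(t+\tau)\le(1+\kappa)e^{-\beta t}+2\eps$.
\end{proposition}

\begin{proof}
Put $\theta_0=(1+\kappa)e^{-\beta t}$, $\theta=\theta_0+\eps$, $T=t+\tau$, and
\[
c_0=2T\|U\|_1+1,\qquad M=1+e^{c_0/(\theta\tau)}\int e^{\theta_0U/\theta}d\pi<\infty .
\]
By Proposition \ref{prop:upper} and \eqref{eq:wei}, there is $\Psi_0$ such that it suffices to achieve \eqref{eq:expmoment} and $\Psi(v)\ge\Psi_0$. These constants are fixed before the ball is chosen.

Let $B=B(0,R)$ and $v=v_0+Av_{B,h}$, with $v_{B,h}$ from \eqref{eq:filler}. We have $\fr(v_{B,h})\to\infty$ as $R\to\infty$ and $h\to0$. Otherwise, by the compact embedding and Lemma \ref{lem:cells}, normalized mean-zero eigenfunctions would converge in $L^2(\pi)$ to a constant. Fix $R$ so large that $\fr(v_{B,h})>\Psi_0$ for all small $h$, that $\pi(B)\ge\frac12$, and that \eqref{eq:lyap} holds outside $B$. By Lemma \ref{lem:limit}, $\Psi(v)\ge\Psi_0$ for small $h$ and $A\ge A(h)$.

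Now consider $z=\int_0^TP_s^vU\,ds$. Choose a smooth $\tilde V\ge U$ that is constant on $B$ and equals $V$ for large $|x|$. Then $\cL_v\tilde V=\cL_{v_0}\tilde V\le C_R$, so $P_s^vU\le\tilde V+C_Rs$. Thus $z$ is continuous, by interior parabolic regularity, and it is bounded on $\bar B$ uniformly in $A$ and $h$.

We also have $\|z\|\le T\|U\|$ and $\|\cL_vz\|\le2\|U\|$. By Lemmas \ref{lem:limit} and \ref{lem:cells}, every weak limit of $z$ as $A\to\infty$ equals a constant $c$ on $\partial B$ and is within $Ch$ of $c$ in $L^2(B,\pi)$. Since $\Pi z=T\|U\|_1$, we have $c\le c_0$ for small $h$. The maps from $H^1(B)$ to $L^2(B)$ and to $L^2(\partial B)$ are compact. We can therefore choose $h_k\to0$ and $A_k\ge A(h_k)$ so that
\begin{equation}\label{eq:zk}
(z_k-c_0)_+\to0\quad\text{a.e.\ in $B$ and a.e.\ on $\partial B$}.
\end{equation}

Let $T_B$ be the first time at which $X$ is in $\bar B$, and put $F_k(x)=\E_x[z_k(X_{T_B});T_B<\infty]$. For $x\notin\bar B$, the law of $X_{T_B}$ does not depend on $k$. It is absolutely continuous on $\partial B$, because the coefficients and the boundary are smooth. So the $F_k$ are uniformly bounded, and \eqref{eq:zk} gives $\limsup_kF_k\le c_0$ a.e.

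By \eqref{eq:lyap} and It\^o's formula, $\E_x[U(X_s);s<T_B]\le\theta_0U(x)$ for $s\ge t$. The strong Markov property then gives, for the $k$th flow,
\[
\frac1\tau\int_t^{t+\tau}P_s^vU\,ds\le\theta_0U+\frac{F_k}\tau .
\]
By dominated convergence, \eqref{eq:expmoment} holds for large $k$.
\end{proof}

\subsection{Flows at infinity}

The flows below sweep each level set of $U$ from a repelling direction to an attracting one. We place the attracting direction where $U$ is steepest. When $\gamma>0$ the flow descends there, and it ascends in the repelling direction, from which the noise quickly removes the particle. This use of an unstable ray is familiar from noise-induced stabilization \cite{AKM,HM}.

\begin{proposition}\label{prop:infinity}
Suppose Assumption \ref{ass:hom} holds, and let $\gamma\ge0$, $\kappa>0$ and $0<\beta<\Lambda+\gamma$. There are a flow $v_0$ of polynomial growth with $\gamma(v_0)=\gamma$ and a function $V$ satisfying \eqref{eq:lyap}. If $\gamma=0$, then $v_0$ is globally Lipschitz.
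\end{proposition}

\begin{proof}
Let $Y(\omega)$ be a smooth tangent field on $\Sp$, and let $a(r)$ be smooth and vanish near $0$. The matrix $\mathsf J_{ij}=a(\omega_iY_j-Y_i\omega_j)$ is antisymmetric, so $(v_0)_i=\pi^{-1}\sum_j\partial_j(\pi\mathsf J_{ij})$ satisfies $\nabla\cdot(\pi v_0)=0$. With $\tilde a=a'+(d-2)a/r$, a direct computation gives
\begin{align}
v_0&=(a\,\partial_rU-\tilde a)\,Y+\Big(\frac ar\dv_\Sp Y-a\,Y\cdot\nabla U\Big)\omega,\label{eq:v0}\\
\nabla\cdot v_0=v_0\cdot\nabla U&=\frac ar\,\partial_rU\,\dv_\Sp Y-\tilde a\,Y\cdot\nabla U.\label{eq:divv0}
\end{align}

Given distinct points $\omega_\pm\in\Sp$, choose a diffeomorphism $\Theta$ of $\Sp$ with $\Theta(\pm e_1)=\omega_\pm$. Put $Y_0=\Theta_*(e_1-\omega_1\omega)$ and $\phi=\omega_1\circ\Theta^{-1}$. Then $\phi=\pm1$ only at $\omega_\pm$, these extrema are nondegenerate, and
\begin{equation}\label{eq:phi}
Y_0\cdot\nabla_\Sp\phi=1-\phi^2,\qquad |Y_0|^2+|\nabla_\Sp\phi|^2\le C(1-\phi^2),\qquad \dv_\Sp Y_0(\omega_+)=1-d .
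\end{equation}
Let $3\eps=\Lambda+\gamma-\beta$. There is a nonempty open set $O\subset\Sp$ such that $|\nabla U|^2/U\ge\Lambda-\eps$ for $\omega\in O$ and large $r$. Below, $o(\cdot)$ refers to $r\to\infty$ with all parameters fixed.

\medskip\noindent\textbf{Case 1: $\gamma=0$.}
Here $\Lambda>0$, so $\alpha=2$. Take both $\omega_\pm$ in $O$, $Y=Y_0$, and $a=a_0$ constant for $r\ge1$. By \eqref{eq:v0} and the bound on the Hessian, $v_0$ is globally Lipschitz. Let $V=Ue^{\delta(1-\phi)}$. Then
\[
\frac{\cL_{v_0}V}V=-\frac{|\nabla U|^2}U+\delta\,\nabla U\cdot\nabla\phi-\delta a_0\frac{\partial_rU}r(1-\phi^2)+o(1).
\]
The function $\nabla U\cdot\nabla\phi$ is bounded for $r\ge1$. Choose $\delta>0$ so small that the second term is at most $\eps$ and $e^{2\delta}\le1+\kappa$. Then \eqref{eq:lyap} holds for $\omega\in O$. Outside $O$, the factor $1-\phi^2$ is bounded below, so \eqref{eq:lyap} holds there when $a_0$ is large.

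\medskip\noindent\textbf{Case 2: $\gamma>0$.}
Let $\omega_-$ be a critical point of $U_\infty|_\Sp$, and take $\omega_+\in O$. Let $a=r^2$ for $r\ge1$. By \eqref{eq:divv0},
\[
\nabla\cdot v_0=(\Gamma_Y(\omega)+o(1))\,U,\qquad \Gamma_Y:=\alpha\dv_\Sp Y-d\,Y\cdot\nabla_\Sp\log U_\infty .
\]
For $b=(1+N(1-\phi))^{-\delta}$ we have $\Gamma_{bY_0}=b\,\Gamma_{Y_0}+\alpha Y_0\cdot\nabla_\Sp b$ and $0\le Y_0\cdot\nabla_\Sp b\le2\delta$. Also $\Gamma_{bY_0}(\omega_+)=\alpha(1-d)$, while $b\to0$ away from $\omega_+$ as $N\to\infty$. Taking $\delta$ small and then $N$ large, we find a positive constant multiple $Y$ of $bY_0$ with
\[
\max_\Sp|\Gamma_Y|=\gamma,\qquad \Gamma_Y(\omega_+)<-\gamma+\eps .
\]
This defines $v_0$, and $\gamma(v_0)=\gamma$.

To construct $V$, put
\[
\psi=1+\phi,\qquad \xi=Lr^{-2-\alpha},\qquad F=\psi+\xi,\qquad \chi=\log(3/F).
\]
For large $r$ we have $0\le\chi\le C\log r$. We claim that, for a large constant $L$,
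\begin{equation}\label{eq:chi}
\cL_{v_0}\chi=-\frac{\cL_{v_0}F}F+\frac{|\nabla F|^2}{F^2}\le-c_L(1-\phi)\,r^\alpha+o(r^\alpha),\qquad c_L>0 .
\end{equation}
The only zero of $\psi$ is a nondegenerate minimum, so $\Delta_\Sp\psi\ge c-C\psi$. Together with \eqref{eq:v0}, \eqref{eq:phi} and $F\ge\xi$, this gives, with $c,C$ independent of $L$,
\[
\frac{v_0\cdot\nabla\psi}F\ge c\,r^\alpha(1-\phi)\frac\psi F,\qquad
\frac{\Delta\psi}F\ge\frac cL\,r^\alpha\frac\xi F-o(1),\qquad
\frac{|\nabla F|^2}{F^2}\le\frac CL\,r^\alpha(1-\phi)\frac\psi F+o(1).
\]
Two terms remain. By the choice of $\omega_-$, we have $|\nabla_\Sp U_\infty|\le C\sqrt\psi$ on $\Sp$. By \eqref{eq:v0}, $|v_0\cdot\omega|\le Cr(1+r^\alpha\sqrt\psi)$. Using $F\ge\sqrt{\psi\xi}$ and $\alpha\le2$, we get
\[
\frac{|\nabla U\cdot\nabla\psi|}F\le r^{\alpha-2}\,\frac{C\psi+o(1)\sqrt\psi}F\le C+o(r^{3\alpha/2-1})=o(r^\alpha),
\qquad
\frac{|\cL_{v_0}\xi|}F\le C(1+r^\alpha\sqrt\xi)=o(r^\alpha).
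\]
Take $L\ge2C/c$. Since $\psi/F+\xi/F=1$ and $0\le1-\phi\le2$, the claim \eqref{eq:chi} follows.

Finally let $V=U+K\chi$. Then $V\ge U$ for large $r$, $V/U\to1$, and
\[
\frac{\cL_{v_0}V}U\le\Gamma_Y(\omega)-\frac{|\nabla U|^2}U-c'K(1-\phi)+o(1),\qquad c'>0.
\]
Near $\omega_+$, the first two terms add up to at most $-\beta-\eps$. Elsewhere the third term dominates when $K$ is large. This proves \eqref{eq:lyap}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
If $\Lambda+\gamma=0$, take $v=0$. Otherwise combine Propositions \ref{prop:infinity} and \ref{prop:ball}, with $t-\tau$ in place of $t$. Adding a compactly supported flow affects neither $\gamma(v)$ nor the Lipschitz property. Let $\tau,\kappa,\eps\to0$ and $\beta\uparrow\Lambda+\gamma$.
\end{proof}

\section{Enhancing flows of minimal speed}\label{sec:speed}

For $\gamma>0$ the flows above grow like $r^{1+\alpha}$, and they depend on the rate that is sought. We now look for the slowest flows that give every rate when their amplitude is increased. Only Assumption \ref{ass:growth} is needed. A \emph{speed bound} is a function $\sigma\in C^1([0,\infty))$ with
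\[
\sigma(0)\ge1,\qquad 1\le(1+r)\,\sigma'(r)/\sigma(r)\le C .
\]
An example is $(1+r)\log^k(e+r)$ with $k\ge0$.

\begin{theorem}\label{thm:linear}
Let $0<\alpha\le2$.
\begin{enumerate}[(i)]
\item If $|v|=o(r)$ or $|\nabla v|=o(r^\alpha)$, then $\eta_{Av}(t)\ge e^{-\Lambda t}$ for all $A$ and $t$.
\item For $d\ge2$ there is an asymptotically entropy enhancing sequence with $|v_n|\le1+r$.
\item Let $d\ge3$. For every speed bound with $\sigma(r)/r\to\infty$ there is an entropy enhancing flow with $|v|\le\sigma(r)$. If $\alpha=2$, there is one with $|v|\le1+r$ and $|\nabla v|\le1+r^2$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:osgood}
Let $0\le\alpha\le2$, and let $\sigma$ be a speed bound.
\begin{enumerate}[(i)]
\item If $\int_0^\infty dr/\sigma<\infty$, there is an asymptotically uniformly enhancing sequence with $|v_n|\le\sigma(r)$. For $d\ge3$ there is a uniformly enhancing flow with $|v|\le\sigma(r)$.
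\item If $\int_0^\infty dr/\sigma=\infty$, every flow with $|v|\le C\sigma(r)$ has $\sup_x\int|p^v_t(x,y)-\pi(y)|\,dy=2$ for all $t>0$.
\end{enumerate}
\end{theorem}

For $\alpha>0$ all these flows have finite energy. We do not know whether a single flow of exactly linear growth can be entropy enhancing when $\alpha<2$.

\subsection{An escape inequality}

We use the radial coordinate $s=\int_1^r\rho^{\alpha-1}d\rho$. Let $r_j$ be the radius at which $s=j$, and put $\ell_j=r_j^{1-\alpha}$. For $s\ge0$ we have $d\log r/ds\le1$ and $U\le C(1+s)$. The density of $\pi$ with respect to $ds\,d\omega$ is $p\propto e^{-U}r^{d-\alpha}$. For large $s$,
\begin{equation}\label{eq:p}
-C\le\partial_s\log p=r^{-\alpha}(d-\alpha-x\cdot\nabla U)\le-c .
\end{equation}
We say that $v$ satisfies the \emph{escape inequality} with data $(C_0,J_0,(\eps_J))$ if, for all integers $J\ge J_0\ge1$, all $\lambda\in\R$ and all $f$ in the domain of $\cL_v$,
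\begin{equation}\label{eq:escape}
\|f\|^2\le C_0\int_{\{s\le J+1\}}|f|^2d\pi+\eps_J\|f\|\,\|g\|,\qquad g=(\cL_v-i\lambda)f .
\end{equation}
The number $\eps_J$ plays the role of the time needed to descend one unit in $s$ from level $J$. The next proof combines the Fourier argument of Burq and Zworski \cite{BZ} with an iteration in the style of Nash.

\begin{proposition}\label{prop:nash}
Suppose that $v$ satisfies \eqref{eq:escape}, and let $t>0$.
\begin{enumerate}[(i)]
\item If $\sum\eps_J<\infty$, then $\|P_t^v\|_{1\to2}$ is bounded in terms of $U$, $t$ and the data.
\item If $\limsup J\eps_J<\delta$, then $P_t^v$ satisfies \eqref{eq:defect} with $\theta=e^{-t/(C_2\delta)}$. Here $C_2$ depends only on $U$ and $C_0$, and $D$ depends only on $U$, $\delta$ and the data.
\item If $\eps_J\to0$ and $Av$ satisfies \eqref{eq:escape} with the same data for all large $A$, then $\liminf_{A\to\infty}\Psi(Av)\ge\fr(v)/C_0$.
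\end{enumerate}
\end{proposition}

\begin{proof}
Cover $\{s\le J+1\}$ by grid cubes of side $e^{-CJ}$. For $C$ large, $U$ oscillates by at most $1$ on each of them, and each has mass at least $e^{-C'J}$. Let $E_J$ be the orthogonal projection onto the span of their indicator functions. By the Poincar\'e inequality on these cubes,
\[
C_0\int_{\{s\le J+1\}}|f|^2d\pi\le C_0\|E_Jf\|^2+e^{-J}\|\nabla f\|^2 .
\]
Put $\eps_J'=\eps_J+e^{-J}$. From \eqref{eq:escape} and \eqref{eq:energy} we get, for some $C_1=C_1(U,C_0)$,
\begin{equation}\label{eq:hautus}
\|f\|\le\sqrt{C_0}\,\|E_Jf\|+\eps_J'\|(\cL_v-i\lambda)f\|,\qquad \sqrt{C_0}\,\|E_J\|_{1\to2}\le\tfrac12e^{C_1J}.
\end{equation}

Let $\zeta(t')=\min(t',\tau-t')_+$ and $F(t')=\zeta(t')P^v_{t'}f$, so that $F'-\cL_vF=\zeta'P^v_{t'}f$. Apply \eqref{eq:hautus} to the Fourier transform $\hat F(\lambda)$ and take $L^2$ norms in $\lambda$. The semigroup contracts $L^1$ and $L^2$, and $\|\zeta'\|_{L^2}/\|\zeta\|_{L^2}\le4/\tau$. Plancherel's theorem therefore gives
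\[
\|P^v_\tau f\|\le\tfrac12e^{C_1J}\|f\|_1+4\eps_J'\tau^{-1}\|f\| .
\]
This extends to all $f\in L^2(\pi)$. Let $C_2=8e^{C_1}$ and $\|f\|_1\le1$. In time $C_2\eps_J'$, the bound $e^{C_1(J+1)}$ on the $L^2$ norm improves to $e^{C_1J}$. Hence, for $m\ge J_0$,
\begin{equation}\label{eq:iterate}
\|f\|\le e^{C_1n}\ \text{ and }\ t\ge C_2\sum_{m\le J<n}\eps_J'\quad\Longrightarrow\quad\|P_t^vf\|\le e^{C_1m}.
\end{equation}
Letting $n\to\infty$ with $m$ large and fixed proves (i).

For (ii), choose $J_1\ge J_0$ with $\eps_J'\le\delta/J$ for $J\ge J_1$. A bounded density satisfies $\|\nu\|^2\le\|\nu\|_\infty$. So \eqref{eq:iterate} applies with $n=\lceil\log\|\nu\|_\infty/(2C_1)\rceil$ and $m=J_1+\lceil\theta n\rceil$. By Jensen's inequality,
\[
\Ent(P_t^v\nu)\le2\log\|P_t^v\nu\|\le\theta\log\|\nu\|_\infty+2C_1(J_1+2).
\]

For (iii), suppose that the lower limit $\Psi_*$ is finite, and take normalized mean-zero functions realizing it. By Lemma \ref{lem:limit} they have a weak limit $f$, which is a mean-zero solution of $v\cdot\nabla f=i\mu f$ with $\|\nabla f\|^2\le\Psi_*$. Since $E_J$ has finite rank, \eqref{eq:hautus} gives $1\le\sqrt{C_0}\|f\|+\eps_J'\Psi_*$ for every $J\ge J_0$. Thus $\|f\|^2\ge1/C_0$, and $\fr(v)\le C_0\Psi_*$.
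\end{proof}

To verify \eqref{eq:escape}, fix $\vartheta\in C_c^\infty(-1,1)$ such that the functions $\vartheta_j=\vartheta(s-j)$ form a partition of unity. Put $\Theta_J=\sum_{j>J}\vartheta_j$. By \eqref{eq:p}, for large $J$,
\begin{equation}\label{eq:flux}
\|f\|^2\le C\int_{\{s\le J+1\}}|f|^2d\pi+C\,\Big|\int|f|^2\,\partial_s(\Theta_Jp)\,ds\,d\omega\Big| .
\end{equation}
It remains to make the last integral small.

\subsection{Thin radial cells}

A long thin cell conducts well along its axis. This is Taylor dispersion \cite{Taylor}. We choose the width so that diffusion across a cell takes as long as transport along it. That time is comparable to
\[
e_j=\frac{1+r_j}{r_j^\alpha\,\sigma(r_j)}\asymp\frac{\ell_j}{\sigma(r_j)}\asymp\int_{r_j}^{r_{j+1}}\frac{dr}{\sigma(r)} .
\]
The sequence $e_j$ is nonincreasing, with $e_j\le Ce_{j+1}$ and $e_j\le\min(1,\ell_j^2)$.

\begin{proposition}\label{prop:tubes}
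Let $\sigma$ be a speed bound with $\int\sigma(r)(1+r)^{-1}d\pi<\infty$. For each $n\ge1$ there is a flow $v_n$ with $|v_n|\le\sigma(r)$ that is $Cn^{-1/2}$-cellular in $\R^d$. For $|A|\ge Cn$, the flow $Av_n$ satisfies \eqref{eq:escape} with $\eps_J=Ce_J/n$. The constants $C,C_0,J_0$ do not depend on $n$ or $A$.
\end{proposition}

\begin{proof}
We construct $v$ with $|v|\le Cn\sigma$ that works for $|A|\ge1$, and then divide by $Cn$. Write $\epsilon_j=e_j/n$.

\medskip\noindent\textbf{The flow.}
Central projection from the faces of a cube gives $2d$ disjoint charts $z\in(0,1)^{d-1}$ that cover almost all of $\Sp$. We work in the coordinates $(s,z)$ and absorb the Jacobian of the chart into $p$. Let $h_j$ be the largest power of $2$ not exceeding $\sqrt{\epsilon_j}/r_j$. Then $h_{j+1}\le h_j\le Ch_{j+1}$. For each large $j$ and each dyadic cube $\sD$ of side $h_j$, consider the column $\cZ=(j-2,j+2)\times\sD$. Its Euclidean cross section has diameter at most $C\sqrt{\epsilon_j}\le C\ell_j$. Hence $p$ is comparable on $\cZ$ to a constant $p_\cZ$.

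In each $\sD$ we choose a cube $\sD'$ of side $\kappa h_j$, with closure inside $\sD$, so that the tubes $(j-2,j+2)\times\sD'$ are pairwise disjoint. This can be done by induction on $j$, for a small constant $\kappa$. Indeed, $\cZ$ meets at most one tube from each of the three preceding layers, and their cross sections have side at most $C\kappa h_j$.

Let $\Xi(y)=(j-2+4y_1,\ z_0+\kappa h_jy')$ map $Q$ onto a tube. On that tube set
\[
v=\frac{p_\cZ}{\epsilon_j\,p}\,\Xi_*w,\qquad\text{that is,}\qquad p\,v=\frac{p_\cZ}{\epsilon_j}\big(4w_1(y),\ \kappa h_jw'(y)\big).
\]
Then $\dv_{s,z}(pv)=0$, and the Euclidean speed is at most $C\ell_j/\epsilon_j\le Cn\sigma(r)$. The tube is a cell of width at most $C\sqrt{\epsilon_j}\le Cn^{-1/2}$. The tubes form a locally finite family. On the complement $\Omega$ of their closures we put $v=v_{\Omega,n^{-1/2}}$.

\medskip\noindent\textbf{One column.}
Let $u=|f|^2$ and $|A|\ge1$. We claim that
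\begin{equation}\label{eq:column}
\Big|\int_\cZ u\,\partial_s(\vartheta_jp)\,ds\,dz\Big|\le C\int_\cZ\big(\sqrt{\epsilon_j}\,|\nabla u|+\epsilon_j|\cL_{Av}u|\big)\,d\pi .
\end{equation}
Let $\varphi(s)=\int_\sD\vartheta_jp\,dz$, so that $|\varphi|+|\varphi'|\le Cp_\cZ|\sD|$. With $m$ from Lemma \ref{lem:w}, define on the tube
\[
\chi=\frac{\epsilon_j\,\varphi(s)\,w_1(y)}{4p_\cZ\,|\sD'|\,m(y_1)},
\]
and extend $\chi$ by zero. On the support of $\varphi$ we have $y_1\in[\frac14,\frac34]$, where $m$ is bounded below. So $\chi$ is smooth, and $|\chi|+|\partial_s\chi|+h_j|\nabla_z\chi|\le C\epsilon_j$. In Euclidean terms, $|\nabla\chi|\le C\sqrt{\epsilon_j}$.

By construction, the flux of $p\chi v$ through the cross section at height $s$ equals $\varphi(s)$. Therefore
\[
G=\partial_s(\vartheta_jp)-\dv_{s,z}(p\chi v)
\]
satisfies $\int_\sD G\,dz=0$ for every $s$, and $|G|\le Cp_\cZ$. The $L^1$ Poincar\'e inequality on $\sD$ gives
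\[
\Big|\int_\cZ uG\,ds\,dz\Big|\le Cp_\cZ h_j\int_\cZ|\nabla_zu|\,ds\,dz\le C\sqrt{\epsilon_j}\int_\cZ|\nabla u|\,d\pi .
\]
The remaining part of the left side of \eqref{eq:column} is $\int u\,v\cdot\nabla\chi\,d\pi$. For any $\chi\in C_c^\infty$,
\begin{equation}\label{eq:test}
\int u\,v\cdot\nabla\chi\,d\pi=-\frac1A\int\big(\chi\,\cL_{Av}u+\nabla\chi\cdot\nabla u\big)\,d\pi .
\end{equation}
The bounds on $\chi$ now prove \eqref{eq:column}.

\medskip\noindent\textbf{Summation.}
Each point lies in at most four columns. Sum \eqref{eq:column} over all columns with $j>J$ and use \eqref{eq:energy}. The last term of \eqref{eq:flux} is then at most
\[
C\sqrt{\epsilon_J}\,\|f\|\,\|\nabla f\|+C\epsilon_J\|f\|\,\|g\|\le\tfrac12\|f\|^2+C'\epsilon_J\|f\|\,\|g\| .
\]
This gives \eqref{eq:escape}.
\end{proof}

\subsection{The critical growth for Gaussian tails}

Let $d\ge3$ and $\alpha=2$. Divide each unit cube $k+Q$, $k\in\mathbb Z^d$, into equal cubes $K=x_K+l_KQ$ of side $l_K=(1+|k|_\infty)^{-1}$. Then $U$ has uniformly bounded oscillation on these cubes. Set
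\begin{equation}\label{eq:critical}
v(x)=l_K^{-1}\,e^{U(x)-U(x_K)}\,w\Big(\frac{x-x_K}{l_K}\Big),\qquad x\in K .
\end{equation}
This flow satisfies $|v|\le C(1+r)$ and $|\nabla v|\le C(1+r^2)$. By Lemma \ref{lem:cells}, $\fr(v)=\infty$.

\begin{proposition}\label{prop:critical}
For the flow \eqref{eq:critical} there are $C_0,J_0$ such that, for every $\delta>0$ and all $|A|\ge A(\delta)$, the flow $Av$ satisfies \eqref{eq:escape} with $\eps_J=\delta/J$.
\end{proposition}

\begin{proof}
We first show that for every $\delta>0$ there is $N$ such that, for $f\in H^1(Q)$, $u=|f|^2$ and $\bar u=\int_Qu\,dy$,
\begin{equation}\label{eq:soft}
\|u-\bar u\|_{L^1(Q)}+\|u-\bar u\|_{L^1(\partial Q)}\le\delta\|f\|_{H^1(Q)}^2+N\sup_\chi\Big|\int_Qu\,w\cdot\nabla\chi\,dy\Big| .
\end{equation}
The supremum is over $\chi\in C_c^\infty(Q)$ with $\|\chi\|_{C^1}\le1$. If \eqref{eq:soft} failed for every $N$, counterexamples with $\|f\|_{H^1}=1$ would have a subsequence converging in $L^2(Q)$ and in $L^2(\partial Q)$. The limit $f\in H^1(Q)$ would satisfy $w\cdot\nabla|f|=0$. By Lemma \ref{lem:w}, $|f|$ would be constant. The left side would then tend to zero, although it exceeds $\delta$.

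Let $b=\Theta_J\,x/r^2$. The integral in the last term of \eqref{eq:flux} equals
\[
\int u\,\nabla\cdot(\pi b)\,dx=\sum_K\Big(\int_K(u-\bar u_K)\,\nabla\cdot(\pi b)\,dx-\int_{\partial K}(u-\bar u_K)\,\pi b\cdot\mathbf n\,dS\Big),
\]
where $\bar u_K$ is the Lebesgue mean of $u$ on $K$. To see this, note that the terms with $\bar u_K$ cancel on each cube by the divergence theorem. The boundary terms with $u$ are absolutely summable by the trace inequality, and they cancel between neighboring cubes.

On $K$ we have $|\nabla\cdot(\pi b)|\le C\pi$ and $|b|\le Cl_K$. Rescale \eqref{eq:soft} to $K$ and use \eqref{eq:test}. The term of $K$ is then at most
\[
C\delta\int_K\big(|f|^2+l_K^2|\nabla f|^2\big)d\pi+\frac{CN}{|A|}\int_K\big(l_K|\nabla u|+l_K^2|\cL_{Av}u|\big)d\pi .
\]
Only cubes that meet $\{s\ge J\}$ contribute, and these have $l_K^2\le C/J$. For $|A|\ge N/\delta$, \eqref{eq:energy} bounds the sum by $C\delta(\|f\|^2+J^{-1}\|f\|\,\|g\|)$. For small $\delta$ we insert this in \eqref{eq:flux}, absorb the first term, and rename $\delta$.
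\end{proof}

\subsection{Proofs of the speed thresholds}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
In (i) we have $\nabla\cdot v=v\cdot\nabla U=o(U)$, so Proposition \ref{prop:lower} applies with $\gamma(Av)=0$.

For (ii), take the flows of Proposition \ref{prop:tubes} with $\sigma=1+r$. Since $J\le r_J^\alpha/\alpha$, we have $Je_J\le1/\alpha$. Fix $t,\delta>0$. For all large $n$ and all $|A|\ge Cn$, the flows $Av_n$ satisfy \eqref{eq:escape} with the same data, in which $\eps_J=\delta/(2J)$. By Proposition \ref{prop:nash}(ii), $P_t^{-Av_n}$ satisfies \eqref{eq:defect} with $\theta=e^{-t/(C_2\delta)}$ and with $D$ independent of $n$ and $A$. By Proposition \ref{prop:nash}(iii) and Lemma \ref{lem:cells}, $\liminf_A\Psi(Av_n)\ge cn$. Now \eqref{eq:wei} and Lemma \ref{lem:tight} give $\limsup_n\limsup_A\eta_{Av_n}(t)\le\theta$. Let $\delta\to0$.

For (iii), the same argument applies to a single flow with $\fr(v)=\infty$. If $\sigma(r)/r\to\infty$, we use $v_1$, for which $J\eps_J\to0$. If $\alpha=2$, we use a small multiple of \eqref{eq:critical} and Proposition \ref{prop:critical}.
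\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:osgood}]
(i) The harmonic mean of $\sigma$ and $(1+r)^{1+\delta}$ is a speed bound, is at most $2\sigma$, and has an integrable reciprocal. For small $\delta$ it satisfies the hypothesis of Proposition \ref{prop:tubes}, also when $\alpha=0$. So we may assume that $\sigma$ does. Since $\sum e_J<\infty$, Proposition \ref{prop:nash}(i) gives $\|P_t^{\pm Av_n}\|_{1\to2}\le C_t$ for all $n$ and all $A\ge Cn$. By duality and \eqref{eq:wei},
\[
\|P_{3t}^{Av_n}-\Pi\|_{1\to\infty}\le5C_t^2\,e^{-\Psi(Av_n)t}.
\]
As before, $\liminf_A\Psi(Av_n)\ge cn$. For $d\ge3$ this lower limit is infinite already for $n=1$.

(ii) Let $F(x)=\int_0^{\sqrt{1+|x|^2}}dr/\sigma(r)$. Since $|v|+|\nabla U|\le C\sigma$, both $\nabla F$ and $\cL_vF$ are bounded. By It\^o's formula, $\E_x|F(X_t)-F(x)|\le C_t$ for all $x$. As $F(x)\to\infty$, the probability that $X_t$ lies in any given ball tends to zero as $|x|\to\infty$.
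\end{proof}

For polynomial tails, the speed threshold decides whether finite energy is enough.

\begin{corollary}
Let $d\ge3$ and $\pi\propto(1+|x|^2)^{-(d+\nu)/2}$ with $\nu>0$. There is a uniformly enhancing flow of finite energy if and only if $\nu>2$.
\end{corollary}

\begin{proof}
If $\nu>2$, apply Theorem \ref{thm:osgood} with $\sigma=(1+r)^{1+\delta}$ and $0<2\delta<\nu-2$. Conversely, since $\nabla U$ is bounded, finite energy gives $\E|X_t-X_0|^2<\infty$ for the stationary process. If $p_t(x,y)\ge\pi(y)/2$ everywhere, it follows that $\iint|x-y|^2d\pi\,d\pi<\infty$. Hence $\nu>2$.
\end{proof}

\end{document}
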